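# A Short Proof of Asymptotic Normality for Fractional Imputation under Pattern Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern graphs identify the distribution of a partially observed vector when missingness is non-monotone and not at random. Cho, Kim and Berg fit such models in two steps and estimate a population mean by fractional imputation. Their main theorem gives the influence functions of the resulting estimators and a normal limit. We give a short, self-contained proof of this result. The estimators are written together as one sample average of a function whose expected derivative vanishes at the true parameter. A single inequality then shows that the scores have mean zero and that the estimated parameter in this average can be replaced by the true one. No mean value expansion is made, no random matrix is inverted, and no integral is differentiated. The scores need to be differentiable only at the true parameter.

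**Keywords:** Fractional imputation, Influence function, Pattern graphs, Two-step estimation

## 1 Introduction

When different subjects lack different variables, the observed data alone do not determine the complete-data distribution. Chen [1] restored identification with a directed graph that ties each response pattern to better-observed patterns. Cho, Kim and Berg [2] combined this model with the parametric fractional imputation (FI) of Kim [3]. They estimate the response parameter by logistic regressions, estimate the outcome parameter by a plug-in likelihood, and average the fitted conditional means. Theorem 1 of [2] describes how the errors of these stages accumulate.

Results of this kind are usually proved by stacking estimating equations and expanding them; see Newey and McFadden [4, Section 6] and Lok [5, Section 5.1]. A second approach, which goes back to Huber [6], uses stochastic equicontinuity, as in van der Vaart [7, Theorem 5.21]. A third, used by Jacod and Sørensen [8] and Kuchibhotla [9], obtains a root as the fixed point of a contraction.

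In this paper, we prove the theorem from one inequality, using dominated convergence, the law of large numbers and the central limit theorem. The devices we use have known origins.

- The Newton map with a fixed matrix appears in [8, 9].
- Adding a multiple of the score to cancel a derivative is Neyman's orthogonalization [10].
- The normalized remainder at the true parameter is in the spirit of Pollard [11]. We bound it by the shrinking-neighborhood argument of [4, Lemma 4.3].
- The consistency argument and the final rearrangement follow the proofs of [7, Theorems 5.7 and 5.21].

Our contribution is to arrange these devices so that the other steps of the usual proofs become unnecessary.

We prove every conclusion of Theorem 1 of [2] and use no result from that paper. Its Conditions (A1)–(A6) and its proof are in a supplement that was not available to us, so we could not compare hypotheses word for word. The main text of [2] lists correct specification, identification, uniform convergence of the criteria, asymptotic maximization and local square integrability. The statement of the theorem also presupposes certain derivatives and inverses. Appendix A makes these requirements precise and shows that their customary formulations are covered.

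Section 2 recalls the estimator and the existing proofs. Section 3 constructs the sample average, Section 4 states the results, and Section 5 discusses their scope. The conditions and proofs are in Appendices A and B.

## 2 Review of the Two-Step Estimator

### 2.1 The model and its estimating functions

Let $Y\in\mathbb R^p$ have response pattern $\Delta\in\mathcal D\subset\{0,1\}^p$, and put $S(\delta)=\{k:\delta_k=1\}$. The data are independent copies $O_1,\dots,O_n$ of $O=(\Delta,Y_{S(\Delta)})$.

A fixed regular pattern graph assigns a nonempty parent set $P_\delta\subset\mathcal D$ to every pattern other than the complete pattern $\mathbf 1\in\mathcal D$. Each parent $\kappa\in P_\delta$ satisfies $S(\kappa)\supsetneq S(\delta)$. With $x_\delta=(1,y_{S(\delta)}^\top)^\top$, the response probabilities obey

$$
\pi_\delta(y;\phi)=\exp(x_\delta^\top\phi_\delta)\sum_{\kappa\in P_\delta}\pi_\kappa(y;\phi)\quad(\delta\ne\mathbf 1),
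\qquad \sum_{\delta\in\mathcal D}\pi_\delta(y;\phi)=1. \tag{1}
$$

These equations determine them recursively and make them positive.

Let $Y$ have density $f(y;\theta)$ with respect to a product measure. The finite-dimensional parameter $\eta=(\phi^\top,\theta^\top)^\top$ has true value $\eta_0$, and $\mathbb E_0$ denotes expectation under $\eta_0$. The target is $\zeta_0=\mathbb E_0h(Y)$. For $o=(\delta,y_{S(\delta)})$, define

$$
g_\eta(o)=\int\pi_\delta(y;\phi)f(y;\theta)\,dy_{S^c(\delta)},
\qquad m(o;\eta)=\mathbb E_\eta\{h(Y)\mid O=o\}.
$$

For $\delta\neq\mathbf 1$, let $Z_\delta$ and $T_\delta$ be the indicators of $\Delta=\delta$ and $\Delta\in\{\delta\}\cup P_\delta$. Put $p_\delta=\operatorname{expit}(x_\delta^\top\phi_\delta)$ and $\ell_\delta=Z_\delta\log p_\delta+(T_\delta-Z_\delta)\log(1-p_\delta)$. We write $\mathbb P_n$ for the sample average and often suppress the argument $O$. The estimators in Theorem 1 of [2] are

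$$
\hat\phi_\delta\in\arg\max_{\phi_\delta}\mathbb P_n\ell_\delta,\qquad
\hat\theta\in\arg\max_\theta\mathbb P_n\log g_{\hat\phi,\theta},\qquad
\hat\zeta=\mathbb P_n m(\hat\eta). \tag{2}
$$

Condition (H5) in Appendix A also permits approximate maximizers.

Let $u_\phi$ stack the scores $x_\delta(Z_\delta-T_\delta p_\delta)$, let $u_\theta=\nabla_\theta\log g_\eta$, and put $U=(u_\phi^\top,u_\theta^\top)^\top$. A dot denotes the Jacobian with respect to $\eta$ at $\eta_0$. As in [2], define

$$
A=-\mathbb E_0\dot U=\begin{pmatrix}A_\phi&0\\ C&A_\theta\end{pmatrix},
\qquad d^\top=(d_\phi^\top,d_\theta^\top)=\mathbb E_0\dot m. \tag{3}
$$

The matrix $A_\phi$ is block diagonal, with blocks $\mathbb E_0\{T_\delta p_\delta(1-p_\delta)x_\delta x_\delta^\top\}$.

### 2.2 Existing proofs

The simplest complete proof we know is the mean value argument of [4, 5]. The outline in the main text of [2], which stacks the scores and inverts $A$, is consistent with it. Between consistency and the central limit theorem, it has five steps.

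1. Verify that $\mathbb E_0U(\eta_0)=0$, which for $u_\theta$ involves differentiating an integral.
2. Expand each row of $\mathbb P_nU(\hat\eta)$ by the mean value theorem.
3. Prove that the resulting Jacobian, evaluated at random intermediate points, converges to $-A$.
4. Show that this random matrix is invertible with probability tending to one and that its inverse converges.
5. Handle $\hat\zeta$ by repeating steps 2 and 3, or by appending an equation and inverting a larger block matrix.

The proof of [7, Theorem 5.21] avoids the random Jacobian but needs empirical process theory. The contraction arguments [8, 9] need a fixed point theorem and control of the Jacobian throughout a ball.

## 3 Proposed Argument Using a Single Sample Average

Collect the estimators and their targets as $\hat\beta=(\hat\eta^\top,\hat\zeta)^\top$ and $\beta_0=(\eta_0^\top,\zeta_0)^\top$. When $A_\phi$ and $A_\theta$ are nonsingular, define

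$$
G(o;\eta)=\begin{pmatrix}\eta\\ m(o;\eta)\end{pmatrix}+B\,U(o;\eta),
\qquad B=\begin{pmatrix}I\\ d^\top\end{pmatrix}A^{-1}.
$$

The definition of $\hat\zeta$ and (3) give two identities:

$$
\hat\beta=\mathbb P_nG(\hat\eta)-B\,\mathbb P_nU(\hat\eta),
\qquad
\mathbb E_0\dot G=\begin{pmatrix}I\\ d^\top\end{pmatrix}-BA=0. \tag{4}
$$

By the first, $\hat\beta$ is exactly the average of $G(\hat\eta)$ when the score equations are solved. By the second, the average of $G$ should be insensitive to $\eta$ near $\eta_0$. The proof consists of justifying the replacement of $\hat\eta$ by $\eta_0$.

## 4 Theoretical Properties

**Proposition 1 (Consistency).** *Under Conditions (H1), (H2) and (H5a) in Appendix A, $\hat\eta\xrightarrow{p}\eta_0$.*

**Theorem 1 (Asymptotic linearity and normality; Cho, Kim and Berg [2]).** *Assume Conditions (H1)–(H5) in Appendix A. With all functions evaluated at $\eta_0$, let*

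$$
a_\phi=A_\phi^{-1}u_\phi,\qquad a_\theta=A_\theta^{-1}(u_\theta-CA_\phi^{-1}u_\phi),
$$

$$
\psi_{\rm FI}=m-\zeta_0+d_\theta^\top A_\theta^{-1}u_\theta+(d_\phi^\top-d_\theta^\top A_\theta^{-1}C)A_\phi^{-1}u_\phi .
$$

*Then $\xi=(a_\phi^\top,a_\theta^\top,\psi_{\rm FI})^\top$ has mean zero and finite second moments, and*

$$
\sqrt n\begin{pmatrix}\hat\phi-\phi_0\\ \hat\theta-\theta_0\\ \hat\zeta-\zeta_0\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\xi(O_i)+o_p(1)\xrightarrow{d}N(0,\mathbb E_0\xi\xi^\top). \tag{5}
$$

*In particular, $\sqrt n(\hat\zeta-\zeta_0)\xrightarrow{d}N(0,V_{\rm FI})$ with $V_{\rm FI}=\mathbb E_0\psi_{\rm FI}^2$.*

Table 1 compares the proof in Appendix B with the mean value proof. Both also use consistency and the central limit theorem.

**Table 1.** The steps of the two proofs.

| Task | Mean value proof | Present proof |
|---|---|---|
| Centering the scores | Separate calculation for each stage | Consequence of the remainder bound |
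| Expansion | Mean value theorem in each row | Definition of the derivative at $\eta_0$ |
| Remainder | Convergence of a Jacobian at random points | Dominated convergence for one scalar function |
| Solving for the error | Inversion of a random matrix | Rearrangement of the remainder bound |
| Imputed mean | Second expansion or larger block inverse | Last coordinate of $G$ |

## 5 Concluding Remarks

The proof is unchanged for vector-valued $h$, with $d^\top$ read as a matrix. It therefore also gives the joint expansion that [2] uses for odds ratios. The bootstrap theorem and the Monte Carlo error bound of [2] are separate results with additional hypotheses, and we do not treat them.

The argument also needs less smoothness than the mean value proof. For example, take $p=1$, $\mathcal D=\{1,0\}$, $h(y)=y$ and $f(y;\theta)\propto\exp\{-\lambda(y-\theta)\}$, where $\lambda'(s)=\max\{-1,\min(1,s)\}$. Then $u_\theta=\Delta\lambda'(Y-\theta)$ and $m=\Delta Y+(1-\Delta)\theta$. The smoothness condition (H3) holds with a constant Lipschitz bound. Yet in any given neighborhood of $\theta_0$, the score has a kink with positive probability.

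## Supporting Information

### Appendix A: Regularity conditions

#### A.1 Statement of the conditions

We write $|\cdot|$ for the Euclidean norm and its operator norm, and take all estimators to be measurable. Let

$$
M_\delta(\phi_\delta)=\mathbb E_0\ell_\delta,\qquad Q(\phi,\theta)=\mathbb E_0\log g_{\phi,\theta},
$$

and let $M_{\delta,n}$ and $Q_n$ be their sample versions. A function $K$ has a *well-separated maximum* at $b_0$ if $\sup_{|b-b_0|\ge s}K(b)<K(b_0)$ for every $s>0$.

**(H1) Specification.** The $O_i$ are i.i.d. with density $g_{\eta_0}$, and $\mathbb E_0|h(Y)|<\infty$. The parameter space $(\prod_\delta\Phi_\delta)\times\Theta$ contains an open ball $\mathcal N$ centered at $\eta_0$.

**(H2) Identification and uniform convergence.** The functions $M_\delta$ and $Q(\phi_0,\cdot)$ have well-separated maxima at $\phi_{0,\delta}$ and $\theta_0$. For some neighborhood $\mathcal N_\phi$ of $\phi_0$,

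$$
\sup_{\Phi_\delta}|M_{\delta,n}-M_\delta|\xrightarrow{p}0,\qquad
\sup_{\mathcal N_\phi\times\Theta}|Q_n-Q|\xrightarrow{p}0.
$$

Also, $\sup_\theta|Q(\phi,\theta)-Q(\phi_0,\theta)|\to0$ as $\phi\to\phi_0$.

**(H3) Smoothness and moments.** Put $W=(U^\top,m)^\top$. Almost surely, $W(O;\cdot)$ is continuous on $\mathcal N$, is differentiable at $\eta_0$, and satisfies

$$
|W(O;\eta)-W(O;\eta_0)|\le L(O)\,|\eta-\eta_0|\qquad(\eta\in\mathcal N).
$$

Here $\mathbb E_0L<\infty$ and $\mathbb E_0|W(\eta_0)|^2<\infty$.

**(H4) Nonsingularity.** The matrices $A_\phi$ and $A_\theta$ are invertible.

**(H5) Optimization.**

- (a) $M_{\delta,n}(\hat\phi_\delta)\ge M_{\delta,n}(\phi_{0,\delta})-o_p(1)$ for each $\delta\ne\mathbf 1$, and $Q_n(\hat\phi,\hat\theta)\ge Q_n(\hat\phi,\theta_0)-o_p(1)$.
- (b) $\mathbb P_nU(\hat\eta)=o_p(n^{-1/2})$.

Condition (H3) implies $|\dot W|\le L$, so the expectations in (3) exist.

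#### A.2 Relation to customary conditions

The following remarks translate other common hypotheses into ours. Appendix B does not use them.

*Exact maximizers.* The estimators (2) satisfy (H5a). By Proposition 1, $\hat\eta\in\mathcal N$ with probability tending to one. On that event the maximizers are interior, so $\mathbb P_nU(\hat\eta)=0$. Thus (H5b) holds.

*Compactness and identifiability.* Suppose the parameter sets are compact and $M_\delta$ and $Q$ are continuous. Then a unique maximum is well separated, and the last part of (H2) follows from uniform continuity. The maxima are unique if (H4) holds and the outcome model identifies $\theta_0$:

- By (1), given $Y$ and $T_\delta=1$, the variable $Z_\delta$ is Bernoulli with mean $p_\delta(\phi_{0,\delta})$. Hence $M_\delta(\phi_{0,\delta})-M_\delta(\phi_\delta)$ is an expected Kullback–Leibler divergence. It vanishes only if $T_\delta x_\delta^\top(\phi_\delta-\phi_{0,\delta})=0$ almost surely, which by (H4) forces $\phi_\delta=\phi_{0,\delta}$.
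- The difference $Q(\phi_0,\theta_0)-Q(\phi_0,\theta)$ is the divergence between $g_{\eta_0}$ and $g_{\phi_0,\theta}$. On the complete pattern, $g=\pi_{\mathbf 1}f$ with $\pi_{\mathbf 1}>0$. So the divergence vanishes only if $f(\cdot;\theta)=f(\cdot;\theta_0)$ almost everywhere.

*Derivative envelopes.* Suppose $W$ is differentiable on $\mathcal N$ and its derivative has an integrable envelope, for instance a square-integrable one. By the mean value inequality, the envelope serves as $L$ in (H3).

*A uniform law for the derivatives.* Suppose instead that $\mathbb P_n\,\partial W/\partial\eta^\top$ converges in probability to its expectation uniformly on $\mathcal N$, and that this expectation is continuous at $\eta_0$. Then the first two terms on the right of (7) below can be replaced by $\sup_{|\eta-\eta_0|<t}|\mathbb P_n\,\partial G/\partial\eta^\top|$. By (4), the probability limit of this supremum tends to zero with $t$. The rest of the proof is unchanged.

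*Finite categorical data.* Suppose $Y$ has finite support, the parameter sets are compact, and each $f(y;\cdot)$ is positive and twice continuously differentiable near $\Theta$. Then $O$ takes finitely many values, the criteria are continuous, and (H3) holds. Uniform convergence of the criteria follows from convergence of the cell frequencies. Theorem 1 therefore applies to (2) under (H1), (H4) and identifiability of $\theta_0$.

### Appendix B: Proofs

#### B.1 Proof of Proposition 1

For any functions $K,K_n$ and points $b_0,\hat b$,

$$
K(b_0)-K(\hat b)\le2\sup|K_n-K|+K_n(b_0)-K_n(\hat b).
$$

If the right side is at most $o_p(1)$ and $K$ has a well-separated maximum at $b_0$, then $\hat b\xrightarrow{p}b_0$.

By (H2) and (H5a), this applies to $K=M_\delta$ and $K_n=M_{\delta,n}$, so $\hat\phi\xrightarrow{p}\phi_0$. Condition (H2) and the triangle inequality now give $\sup_\theta|Q_n(\hat\phi,\theta)-Q(\phi_0,\theta)|=o_p(1)$. The same argument with $K=Q(\phi_0,\cdot)$ and $K_n=Q_n(\hat\phi,\cdot)$ yields $\hat\theta\xrightarrow{p}\theta_0$. ∎

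#### B.2 Proof of Theorem 1

Let $a=(a_\phi^\top,a_\theta^\top)^\top$. The formulas in the theorem say that $Aa=U(\eta_0)$ and $\psi_{\rm FI}=m(\eta_0)-\zeta_0+d^\top a$. Hence $\xi=G(\eta_0)-\beta_0$, which is square integrable by (H3). By (4), the remainder to be controlled is

$$
R_n:=\hat\beta-\beta_0-\mathbb P_n\xi=\mathbb P_n\{G(\hat\eta)-G(\eta_0)\}-B\,\mathbb P_nU(\hat\eta). \tag{6}
$$

*Step 1: the remainder bound.* For $t>0$ less than the radius of $\mathcal N$, put

$$
\rho_t(o)=\sup_{0<|v|<t}\frac{|G(o;\eta_0+v)-G(o;\eta_0)-\dot G(o)v|}{|v|}.
$$

By continuity the supremum may be taken over rational $v$, so $\rho_t$ is measurable. Since $G$ is a fixed linear function of $(\eta,W)$, Condition (H3) shows that $\rho_t$ is at most a constant times $L$ and tends to zero almost surely as $t\downarrow0$. Dominated convergence gives $\mathbb E_0\rho_t\to0$.

On the event $|\hat\eta-\eta_0|<t$, equation (6) and the triangle inequality yield

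$$
\varepsilon_n:=\frac{|R_n|}{|\hat\eta-\eta_0|+n^{-1/2}}
\le|\mathbb P_n\dot G|+\mathbb P_n\rho_t+\sqrt n\,|B\,\mathbb P_nU(\hat\eta)|. \tag{7}
$$

This event has probability tending to one by Proposition 1. The right side of (7) converges in probability to $\mathbb E_0\rho_t$, by the law of large numbers, the identity $\mathbb E_0\dot G=0$ and (H5b). Since $t$ can be arbitrarily small, $\varepsilon_n=o_p(1)$.

*Step 2: centering.* Step 1 and Proposition 1 give $R_n=o_p(1)$. The $\eta$-block of (6) then reads

$$
\mathbb P_na=\hat\eta-\eta_0+o_p(1)=o_p(1),
$$

so the law of large numbers forces $\mathbb E_0a=0$. Iterated expectation gives $\mathbb E_0m(\eta_0)=\zeta_0$, and therefore $\mathbb E_0\xi=0$. By the central limit theorem, $\sqrt n\,\mathbb P_n\xi\xrightarrow{d}N(0,\mathbb E_0\xi\xi^\top)$.

*Step 3: conclusion.* We have $|\hat\eta-\eta_0|\le|\hat\beta-\beta_0|\le|R_n|+|\mathbb P_n\xi|$. The definition of $\varepsilon_n$ therefore gives

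$$
|R_n|\le\varepsilon_n\big(|R_n|+|\mathbb P_n\xi|+n^{-1/2}\big).
$$

On the event $\varepsilon_n\le1/2$, whose probability tends to one, it follows that

$$
\sqrt n\,|R_n|\le2\varepsilon_n\big(\sqrt n\,|\mathbb P_n\xi|+1\big)=o_p(1).
$$

This is the expansion in (5), and the normal limit follows from Step 2. ∎
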